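# Minimax Shrinkage Prediction under a Spiked Covariance Structure: Weak Spikes, Arbitrary Aggregation and Few Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction of $p$ linear aggregates in an $n$-dimensional hierarchical Gaussian model whose covariance has at most $K$ bounded spikes and must be learned from $m$ auxiliary observations. Banerjee, Mukherjee and Paul estimated the quadratic forms in the Bayes predictor at rate $\max\{p/n,\sqrt{\log n/n}\}$, assuming $m\asymp n$, $p=o(n)$ and distinct spikes above the phase transition. We remove these assumptions and the term $p/n$, and we determine the minimax rate. For bilinear forms in $N$ test vectors, with $\gamma=1+n/m$ and $t=\min\{p,1+\log N\}$, it is

$$\min\Big\{1,\ \gamma^{K-1/2}m^{-1/2}+\min\big[\gamma^{(K-1)/2}(t/m)^{1/2},\,(t/m)^{1/4}\big]\Big\}.$$

The upper bound is uniform in the hyper-parameters of the prior. When the power of the prior is not an integer, the lower bound holds for all $m,n,p$. A single form can then be estimated consistently if and only if $m\gg n^{1-1/(2K)}$. We also find the minimax regret against the Bayes predictor under quadratic, generalized absolute and linex losses. For $m\asymp n$ it is of order $1/n$ for every $p\le n$.

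**Keywords:** Shrinkage prediction, Spiked covariance, Aggregation, Minimax rates, Method of moments, Asymmetric loss.

# 1 Introduction

Shrinkage prediction of many dependent quantities requires knowledge of their covariance. In demand forecasting or portfolio selection, the covariance is learned from a short historical record, and the targets are often aggregates such as regional sales or portfolio returns. Banerjee, Mukherjee and Paul (2018), henceforth BMP, modelled this with a spiked covariance $\Sigma$ and a Gaussian prior whose covariance is a power of $\Sigma$. The Bayes predictor is then determined by a few nonlinear matrix functions of $\Sigma$.

The main result of BMP (their Theorems 1A and 1B) estimates polynomially many quadratic forms of these matrices. The rate is $\sqrt{\log n/n}$ without aggregation, and $\max\{p/n,\sqrt{\log n/n}\}$ for $p$ aggregates. Their estimator corrects the leading sample eigenvalues and eigenvectors by the formulas of Paul (2007), which brings three restrictions.

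1. The spikes must be distinct and above the phase transition, and their number must be known.
2. The number of aggregates must be $o(n)$, and the bound deteriorates once $p\gg\sqrt{n\log n}$.
3. The auxiliary sample size $m$ must be proportional to $n$. The simulations of BMP, however, use $n=200$ and $m$ as small as $15$.

Related work does not lift these restrictions together. Optimal spectral shrinkage (Donoho, Gavish and Johnstone, 2018) discards subcritical spikes. Leeb (2021) debiases weighted inner products of sample singular vectors, which are the origin of the term $p/n$, but only for supercritical spikes. For unstructured covariances, Koltchinskii (2021) estimates smooth functionals at the parametric rate when the dimension is polynomially smaller than $m$. For $n>m$, Hong, Li and Pan (2026) estimate quadratic forms of the precision matrix from spectral moments. In that regime Lu (2026) shows that linear functionals of regression coefficients cannot be estimated at the parametric rate if the covariance is unstructured.

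In this article we fit a spiked covariance to finitely many moments that mix $\Sigma$ with the aggregation matrix. No eigenvector has to be recovered. When $m\asymp n$, the estimator attains $\sqrt{\log n/n}$ for all $p\le n$ and all bounded spikes. For general $m$ its rate has three phases, and we prove matching lower bounds.

Section 2 describes the model and credits the ideas we use. Section 3 gives the estimator and its minimax properties, and Section 4 treats predictive regret. The proofs are in the Appendix.

# 2 Predictive setup

## 2.1 Model, aggregation and side information

The model of BMP is

$$\theta\sim N_n(\eta_0,\tau\Sigma^\beta),\qquad X\mid\theta\sim N_n(\theta,\Sigma),\qquad Y\mid\theta\sim N_n(\theta,m_0^{-1}\Sigma),$$

with $X$ and $Y$ independent given $\theta$, and $\eta_0$, $m_0$ known. The target is $V=AY$ for a known $p\times n$ matrix $A$, where $1\le p\le n$. Independently, we observe an $n\times m$ matrix $W$ with i.i.d. $N_n(0,\Sigma)$ columns. By sufficiency, this is equivalent to observing the Wishart matrix used in BMP.

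## 2.2 Assumptions

Fix an integer $K\ge1$ and a number $L\ge1$. Throughout, $n>K$, $m\ge3K+1$, and the following hold.

**B1 Spiked covariance.** $\Sigma=\ell_0I+\Delta$, with $\ell_0\in[1/L,L]$ and $\Delta\in\mathcal D_K:=\{0\preceq\Delta\preceq LI,\ \operatorname{rank}\Delta\le K\}$.

**B2 Aggregation.** The $p$ singular values of $A$ lie in $[1/L,L]$.

**B3 Hyper-parameters.** $\tau\in[1/L,L]$ and $\beta\in[0,L]$.

Both $\ell_0$ and $\Delta$ are unknown. Spikes may coincide or vanish, so $K$ is only an upper bound on their number. Constants $C,c>0$ depend only on $K,L$ and, in lower bounds, on $\tau,\beta$.

## 2.3 Loss functions and Bayes predictors

Put $\check\Sigma_\beta=A\Sigma^\beta A^T$ and

$$G_{r,\alpha,\beta}(\Sigma)=(\check\Sigma_1^{-1}+\tau^{-1}\check\Sigma_\beta^{-1})^{-r}\check\Sigma_1^{\alpha}.$$

Given $AX$, the variable $V_i$ is normal with mean and variance

$$\mu_i=e_i^T\{A\eta_0+G_{1,-1,\beta}A(X-\eta_0)\},\qquad \sigma_i^2=e_i^T(G_{1,0,\beta}+m_0^{-1}G_{0,1,0})e_i .$$

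As in Lemma 1 of BMP, the Bayes predictor is $q_i^{\sf Bayes}(\Sigma)=\mu_i+\mathcal F_i$, where $\mathcal F_i$ depends on the loss:

| Loss | $\mathcal L_i(V_i,q_i)$ | $\mathcal F_i$ |
|---|---|---|
| Quadratic | $(q_i-V_i)^2$ | $0$ |
| Generalized absolute | $b_i(V_i-q_i)^++h_i(q_i-V_i)^+$ | $\sigma_i\Phi^{-1}\{b_i/(b_i+h_i)\}$ |
| Linex | $b_i\{e^{a_i(q_i-V_i)}-a_i(q_i-V_i)-1\}$ | $-a_i\sigma_i^2/2$ |

We take $m_0,b_i,h_i,|a_i|\in[1/L,L]$. Below, $G$ denotes any of $G_{0,1,0}$, $G_{1,0,\beta}$ and $G_{1,-1,\beta}$. These are the three matrices for which BMP construct estimators under aggregation.

## 2.4 Discussion

We use the following ideas from earlier work.

- Kong and Valiant (2017, 2018) showed that polynomials in $\Sigma$ can be estimated from $m\ll n$ observations by multiplying independent observations.
- Fitting finitely many moments without separation assumptions follows Wu and Yang (2020). Our two stages are modelled on Doss, Wu, Yang and Zhou (2023), whose rate for Gaussian mixtures also contains a fourth root.
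- Lemma 1 quantifies the classical fact that a $d$-state weighted automaton vanishes if it vanishes on words shorter than $d$. We derive it from an inequality of Bochi (2003).
- The anchors in Section 3.1 are a barycentric spanner in the sense of Awerbuch and Kleinberg (2008).
- The lower bound integrates hidden spike directions against a Gaussian weight, a device familiar from spherical integrals (Guionnet and Maïda, 2005).

The two main new steps are a moment comparison for the non-commuting pair $(\Sigma,A)$ in Lemma 2, and the least favourable laws in Lemma 5.

# 3 Proposed methodology and minimax properties

Let $\mathcal B$ be a set of at most $N$ unit vectors in $\mathbb R^p$, where $1\le N\le\infty$. Put $\gamma=1+n/m$, $t=\min\{p,1+\log N\}$ and

$$\varepsilon_t=\min\Big\{1,\ \frac{\gamma^{K-1/2}}{\sqrt m}+\min\Big[\gamma^{(K-1)/2}\Big(\frac tm\Big)^{1/2},\ \Big(\frac tm\Big)^{1/4}\Big]\Big\}.$$

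## 3.1 Evaluating Bayes predictors by matching moments

Write the singular value decomposition as $A=ODU$, with $O$ orthogonal, $D$ diagonal and $UU^T=I_p$. Put $R=OD$ and $\Pi=U^TU$. If a superscript indicates the aggregation matrix, then

$$G^A_{0,1,0}=RG^U_{0,1,0}R^T,\qquad G^A_{1,0,\beta}=RG^U_{1,0,\beta}R^T,\qquad G^A_{1,-1,\beta}=RG^U_{1,-1,\beta}R^{-1}.\tag{1}$$

If $1+\log N\le p$, let $\mathcal B'$ consist of the vectors $R^Tx$ and $R^{-1}x$, $x\in\mathcal B$, scaled to unit length. Otherwise let $\mathcal B'$ be a $1/4$-net of the unit sphere with at most $9^p$ points. In both cases $\log|\mathcal B'|\le3t$.

A *word of degree $k$* is a sequence $w=(B_1,\dots,B_{k-1})$ with each $B_i\in\{I,\Pi\}$. Its moment is

$$M_w(\Delta)=U\Delta B_1\Delta\cdots B_{k-1}\Delta U^T .$$

Split the sample into $3K+1$ disjoint blocks of size $m'=\lfloor m/(3K+1)\rfloor$, with sample second-moment matrices $S_0,\dots,S_{3K}$.

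**Definition 1** (Moment estimator).

1. *Noise level.* If $m'\le n$, take $\operatorname{tr}S_0/n$. Otherwise take the mean of the $n-K$ smallest eigenvalues of $S_0$. Project this number onto $[1/L,L]$ to get $\hat\ell_0$, and put $\hat\Delta_i=S_i-\hat\ell_0I$.

2. *Pilot.* For words of degree $k\le K$, let $\hat M_w=U\hat\Delta_1B_1\hat\Delta_2\cdots B_{k-1}\hat\Delta_kU^T$. Let $\tilde\Delta$ minimize over $\mathcal D_K$ the criterion
$$D_1(\Delta')=\max_{k\le K}\ \max_{\deg w=k}\ \max_{x,y\in\mathcal B'}\frac{|x^T\{\hat M_w-M_w(\Delta')\}y|}{\gamma^{(k-1)/2}(t/m)^{1/2}}.$$

3. *Anchors.* The vectors $\tilde\Delta U^Tx$, $x\in\mathcal B'$, span a space of dimension $s\le K$. Choose $x_1,\dots,x_s\in\mathcal B'$ whose images span a parallelepiped of maximal $s$-dimensional volume.

4. *Refit.* For words of degree at most $2K$, define $\hat M'_w$ as in Step 2, using $\hat\Delta_{K+1},\dots,\hat\Delta_{3K}$. Put
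$$D_2(\Delta')=\max_{\deg w\le2K}\ \max_{i,j\le s}\frac{|x_i^T\{\hat M'_w-M_w(\Delta')\}x_j|}{\gamma^{K-1/2}m^{-1/2}},$$
with $D_2=0$ if $s=0$. Let $\hat\Delta$ minimize $D_1+D_2$ over $\mathcal D_K$, and set $\hat\Sigma=\hat\ell_0I+\hat\Delta$.

The criteria are continuous and $\mathcal D_K$ is compact, so measurable minimizers exist.

## 3.2 The minimax rate

**Theorem 1** (Upper bound). *Under B1–B3,*

$$\mathbb E\ \sup_{\tau,\beta}\ \sup_{x,y\in\mathcal B}\big|x^T\{G(\hat\Sigma)-G(\Sigma)\}y\big|^2\le C\varepsilon_t^2 .$$

*If $AA^T=I_p$, the same holds for every $G_{r,\alpha,\beta}$ with $(r,\alpha)\in\{-1,0,1\}\times\mathbb R$, with $C$ also depending on $\alpha$.*

The lower bound concerns the shrinkage matrix $G_{1,-1,\beta}$. We exclude $\beta=1$, for which it equals the known matrix $\tau(1+\tau)^{-1}I$.

**Theorem 2** (Lower bound). *Fix $\tau$ and $\beta\ne1$ as in B3. Suppose that at least one of the following holds: (a) $\beta$ is not an integer; (b) $p\ge n/L$; (c) $n\le Lm$. Then for every $A$ satisfying B2 and every $N$, there is a set $\mathcal B$ of at most $N$ unit vectors such that*

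$$\inf_{\hat T}\ \sup_{\Sigma\in I+\mathcal D_K}\mathbb P\Big(\sup_{x,y\in\mathcal B}\big|\hat T(x,y)-x^TG_{1,-1,\beta}(\Sigma)y\big|\ge c\,\varepsilon_t\Big)\ge\frac14 .$$

*The infimum is over all estimators based on $W$.*

In the regime of BMP, $m\asymp n$ and $N$ is polynomial in $n$. Theorem 1 then gives $O_p(\sqrt{\log n/n})$ for every $p\le n$, with no lower bound on the spikes or their gaps. Theorem 2(c) shows that the logarithm cannot be removed for general $\mathcal B$ when $p\gtrsim\log n$.

Under (a) or (b), the theorems also give the sample complexity as $n\to\infty$. One quadratic form is uniformly consistently estimable if and only if $m\gg n^{1-1/(2K)}$. The whole matrix is estimable in operator norm if and only if, in addition, $m\gg p$. Consistent estimation is thus possible with $m\ll n$, where every bounded spike is subcritical.

Some condition like (a)–(c) is necessary. For $\beta=0$ the target depends only on $A\Sigma A^T$, so for fixed $p$ the rate is $m^{-1/2}$ whatever $n$ is. We do not determine the sharp rate for integer $\beta$ when both $p\ll n$ and $m\ll n$.

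# 4 Proposed predictive rule for aggregated targets

**Definition 2** (Predictive rule). Compute $\hat\Sigma$ with $\mathcal B$ the whole unit sphere, so that $t=p$. Set $\hat q^{\sf mom}=q^{\sf Bayes}(\hat\Sigma)$.

Here $\tau$ and $\beta$ are known. For any rule $\hat q$ based on $(AX,W)$, define

$$\operatorname{Reg}(\hat q,\Sigma)=\frac1p\sum_{i=1}^p\mathbb E\big\{\mathcal L_i(V_i,\hat q_i)-\mathcal L_i(V_i,q_i^{\sf Bayes}(\Sigma))\big\},$$

where the expectation is over $\theta,X,Y$ and $W$. As in BMP, both the rule and the benchmark use $X$ only through $AX$.

**Theorem 3** (Minimax regret). *Under B1–B3, for each of the three losses,*

$$\sup_\Sigma\operatorname{Reg}(\hat q^{\sf mom},\Sigma)\le C\varepsilon_p^2/p .$$

*Under the hypotheses of Theorem 2, every rule $\hat q$ based on $(AX,W)$ satisfies $\sup_\Sigma\operatorname{Reg}(\hat q,\Sigma)\ge c\,\varepsilon_p^2/p$.*

For $m\asymp n$ and $\beta\neq1$, the minimax regret is therefore of order $1/n$ for every $p\le n$. Theorems 2A and 2B of BMP compare their rule with the best coordinate-wise rescaling of one estimated predictor. Theorem 3 compares with the Bayes predictor itself and proves rate optimality among all rules based on $(AX,W)$.

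**Implementation.** The minimizations in Definition 1 are not convex, and we make no claim about their running time. An entrywise variant runs in polynomial time for fixed $K$. For each pair $x,y\in\mathcal B'$, fit only the numbers $x^T\hat M'_wy$, $\deg w\le2K$. A rotation that commutes with $\Pi$ and fixes $U^Tx$ and $U^Ty$ preserves every $x^TM_w(\Delta')y$. Hence $\Delta'$ can be supported on a fixed subspace of dimension at most $2K+2$, and a grid of mesh $m^{-1/2}$ has $m^{O(K^2)}$ points. By (4) and Lemmas 3 and 4, the error is $O_p\{\gamma^{K-1/2}(t/m)^{1/2}\}$ uniformly over the pairs. This is the optimal rate when $\gamma$ is bounded and $t\le m$.

# A Proofs

Until Section A.6, $G$ denotes $G^U$. By (1) and B2, it suffices to prove Theorem 1 for $G^U$ and $\mathcal B'$. When $\mathcal B'$ is a net, we use that the operator norm is at most twice the largest bilinear form on the net.

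## A.1 Preliminary moment comparisons

**Lemma 1.** *Let $H_1,H_2$ be operators of norm at most $L$ on a Euclidean space of dimension at most $d$. Write $H_w$ for a product of $|w|\ge0$ such factors. There is $C=C(d,L)$ such that, for all $x,y$ and $w$,*

$$|x^TH_wy|\le C^{|w|}\max_{|w'|\le d-1}|x^TH_{w'}y| .$$

*Proof.* We use Theorem A of Bochi (2003). For every bounded set $\mathcal A$ of complex $d'\times d'$ matrices and every operator norm, each product of $d'$ members has norm at most $C_{d'}\,\mathcal R(\mathcal A)\sup_{H\in\mathcal A}\|H\|^{d'-1}$. Here $\mathcal R$ is the joint spectral radius, which does not depend on the norm, and $C_{d'}$ depends only on $d'$.

Assume $y\neq0$ and take $0<\lambda\le1/L$. In the complexified space, let $\mathcal C$ be the closed convex balanced hull of the bounded set $\{\lambda^{|w|}H_wy\}$. It is the unit ball of a norm on an invariant subspace of dimension $d'\le d$. In that norm $\lambda H_1$ and $\lambda H_2$ are contractions, and their joint spectral radius is at most $\lambda L$. For $\lambda=\lambda(d,L)$ small enough, Bochi's inequality gives $\lambda^{|w|}H_wy\in\mathcal C/2$ whenever $|w|\ge d$.

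Put $\sigma=\sup_w\lambda^{|w|}|x^TH_wy|=\sup_{z\in\mathcal C}|x^Tz|<\infty$. Products of length at least $d$ contribute at most $\sigma/2$. Hence $\sigma$ is attained at a length below $d$, and the lemma holds with $C=1/\lambda$. ∎

Put $G^\circ(\Delta)=G(\ell_0I+\Delta)-G(\ell_0I)$. Note that $G(\ell_0I)$ is a multiple of $I_p$.

**Lemma 2.** *If $\Delta\in\mathcal D_d$, then $\operatorname{rank}G^\circ(\Delta)\le d$, and for all $x,y$,*

$$|x^TG^\circ(\Delta)y|\le C\max_{\deg w\le d}|x^TM_w(\Delta)y|,\tag{2}$$

$$|x^TG^\circ(\Delta)y|\le C\|\Delta^{1/2}U^Tx\|\,\|\Delta^{1/2}U^Ty\|,\tag{3}$$

*where $C=C(d,L)$. If $\Delta,\Delta'\in\mathcal D_K$, then*

$$|x^T\{G^\circ(\Delta)-G^\circ(\Delta')\}y|\le C\max_{\deg w\le2K}|x^T\{M_w(\Delta)-M_w(\Delta')\}y|.\tag{4}$$

*Proof.* Suppose $T=aI+E$ is symmetric with $\operatorname{rank}E\le d$, and that $a$ and the spectrum of $T$ lie in a fixed compact subinterval of $(0,\infty)$. Interpolate $z\mapsto z^\alpha$ at $a$ and at the at most $d$ other eigenvalues of $T$. Divided differences are bounded by derivatives, so

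$$T^\alpha=a^\alpha I+\sum_{k=1}^dc_kE^k\tag{5}$$

with bounded coefficients, uniformly for bounded $\alpha$ and regardless of the gaps between eigenvalues.

Consider expressions $aI+\sum_wa_wM_w(\Delta)$ with bounded degrees and coefficients. Sums and products of such expressions have the same form, because $M_wM_{w'}=M_{(w,\Pi,w')}$. The range of $\sum_wa_wM_w(\Delta)$ lies in that of $U\Delta$, so its rank is at most $d$.

By (5) applied to $\ell_0I+\Delta$, both $\check\Sigma_1$ and $\check\Sigma_\beta$ are such expressions, with scalar parts $\ell_0$ and $\ell_0^\beta$. Apply (5) again to each inverse or power in the definition of $G$. This gives

$$G^\circ(\Delta)=\sum_{\deg w\le C}a_wM_w(\Delta),\qquad\sum_w|a_w|\le C,$$

where the $a_w$ may depend on $\Delta$. The rank bound follows. Next,

$$x^TM_w(\Delta)y=(\Delta^{1/2}U^Tx)^T\prod_{i=1}^{k-1}(\Delta^{1/2}B_i\Delta^{1/2})\ (\Delta^{1/2}U^Ty),$$

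which proves (3). Lemma 1, applied to $\Delta$ and $\Delta^{1/2}\Pi\Delta^{1/2}$ on the range of $\Delta$, proves (2).

The constants do not depend on $n$ or $p$. To obtain (4), apply (2) with $d=2K$ to $\Delta\oplus\Delta'$, the aggregation matrix $U\oplus U$, and the vectors $(x,-x)$ and $(y,y)$. ∎

## A.2 Preliminary stochastic bounds

Put $\eta=|\hat\ell_0-\ell_0|$. We use a standard bound: if $Z$ is a $k\times l$ standard Gaussian matrix with $k\le l$, then

$$\mathbb E\|ZZ^T/l-I_k\|^2\le Ck/l.\tag{6}$$

**Lemma 3.** $\mathbb E\eta^2\le C/(nm)$.

*Proof.* Projection onto $[1/L,L]$ cannot increase the error. If $m'\le n$, then $\operatorname{tr}S_0/n$ has bias at most $KL/n$ and variance at most $C/(nm')$, which suffices.

Let $m'>n$. Let $S_*$ be the compression of $S_0$ to an $(n-K)$-dimensional subspace of $\ker\Delta$. Then $\operatorname{tr}S_*/(n-K)$ has mean $\ell_0$ and variance at most $C/(nm)$. With eigenvalues in increasing order, interlacing gives $\lambda_i(S_0)\le\lambda_i(S_*)\le\lambda_{i+K}(S_0)$. Therefore

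$$0\le\operatorname{tr}S_*-\sum_{i\le n-K}\lambda_i(S_0)\le K\{\lambda_{\max}(S_*)-\lambda_{\min}(S_0)\}\le2K\ell_0\|\Sigma^{-1/2}S_0\Sigma^{-1/2}-I\| .$$

Divide by $n-K$ and use (6). ∎

**Lemma 4.** *Let $\mathcal C$ be a fixed set of unit vectors with $2+\log|\mathcal C|\le Cm$. For a word of degree $k$,*

$$\mathbb E\Big[\max_{x,y\in\mathcal C}|x^T\{\hat M_w-M_w(\Delta)\}y|^2\ \Big|\ S_0\Big]\le C\gamma^{k-1}\Big(\frac{2+\log|\mathcal C|}m+\eta^2\Big).$$

*The same holds for $\hat M'_w$ given $S_0,\dots,S_K$, and $\mathcal C$ may then depend on these blocks.*

*Proof.* Put $a=2+\log|\mathcal C|$. For a unit vector $z$, the vector $\Sigma^{-1/2}S_i\Sigma^{-1/2}z$ is distributed as $(\chi^2z+\chi g)/m'$. Here $\chi^2$ has $m'$ degrees of freedom, and $g$ is an independent standard Gaussian vector in $z^\perp$. Since $a\le Cm$, Gaussian and chi-square moment bounds give, conditionally on $S_0$ and for unit $x,y\in\mathbb R^n$,

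$$\|x^T(\hat\Delta_i-\Delta)y\|_{L^a}\le C\sqrt{a/m}+\eta,\qquad\big\|\,\|\hat\Delta_iy\|\,\big\|_{L^a}\le C\sqrt\gamma .$$

Now write

$$\hat M_w-M_w(\Delta)=\sum_{j=1}^kU\Delta B_1\cdots\Delta B_{j-1}(\hat\Delta_j-\Delta)B_j\hat\Delta_{j+1}\cdots B_{k-1}\hat\Delta_kU^T .$$

The blocks are independent, so we may condition successively. Use the first bound for $\hat\Delta_j-\Delta$ and the second for each factor to its right. Each bilinear form then has $L^a$ norm at most $C(\sqrt{a/m}+\eta)\gamma^{(k-1)/2}$. Taking the maximum costs a factor $|\mathcal C|^{2/a}\le e^2$. ∎

## A.3 Proof of Theorem 1

If $t>m$, then $\varepsilon_t=1$ and the claim holds because $G$ is bounded. Assume $t\le m$ and put $D_*=D_1(\Delta)+D_2(\Delta)$. Lemmas 3 and 4 give $\mathbb ED_*^2\le C$. By construction, $D_1(\tilde\Delta)$, $D_1(\hat\Delta)$ and $D_2(\hat\Delta)$ are at most $D_*$. The remaining bounds are deterministic and uniform in $\tau,\beta$.

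By maximality of the volume and Cramer's rule, every $x\in\mathcal B'$ can be written as

$$x=x^\parallel+x^\perp,\qquad x^\parallel=\sum_{i\le s}c_i(x)x_i,\qquad|c_i(x)|\le1,\qquad\tilde\Delta U^Tx^\perp=0 .$$

*The anchor part.* By (4) and the definition of $D_2$,

$$|x^{\parallel T}\{G^\circ(\hat\Delta)-G^\circ(\Delta)\}y^\parallel|\le CD_*\gamma^{K-1/2}m^{-1/2}.\tag{7}$$

*The remainder.* Let $\Delta'\in\{\Delta,\hat\Delta\}$, and let $z$ be $y^\parallel$ or $y^\perp$ for some $y\in\mathcal B'$. Both $x^\perp$ and $z$ are combinations of members of $\mathcal B'$ with coefficients of $\ell_1$ norm at most $K+1$. Since $x^{\perp T}M_w(\tilde\Delta)=0$, every word of degree $k\le K$ satisfies

$$|x^{\perp T}M_w(\Delta')z|=|x^{\perp T}\{M_w(\Delta')-M_w(\tilde\Delta)\}z|\le CD_*\gamma^{(k-1)/2}(t/m)^{1/2}.$$

Taking $k=1$ and $z=x^\perp$ gives $\|\Delta'^{1/2}U^Tx^\perp\|^2\le CD_*(t/m)^{1/2}$. Apply (2) with $d=K$, and then (3), to obtain

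$$|x^{\perp T}G^\circ(\Delta')z|\le C(1+D_*)\min\big[\gamma^{(K-1)/2}(t/m)^{1/2},\,(t/m)^{1/4}\big].\tag{8}$$

The same argument bounds $|z^TG^\circ(\Delta')x^\perp|$.

*The noise level.* Matrix powers are Lipschitz in operator norm on symmetric matrices with spectrum in a compact subinterval of $(0,\infty)$, by Cauchy's integral formula. Hence $\|G(\hat\Sigma)-G(\ell_0I+\hat\Delta)\|\le C\eta$.

Combine this with (7), (8) and Lemma 3, and take second moments. Boundedness of $G$ supplies the minimum with $1$. The argument, including Lemma 2, applies unchanged to every $G^U_{r,\alpha,\beta}$. This proves the last assertion, since $R$ is orthogonal when $AA^T=I_p$. ∎

## A.4 Preliminaries for the lower bound

Here $G=G_{1,-1,\beta}$ and $\ell_0=1$. After a rotation, $U=[I_p,0]$. For $F\in\mathbb R^{n\times K}$ with $\|F\|^2\le1/2$, put

$$\Sigma_F=(I-FF^T)^{-1}\in I+\mathcal D_K,\qquad\Gamma=F^TF,\qquad\Lambda=F^T\Pi F .$$

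Let $P_F$ be the law of $W$ under $\Sigma_F$.

**The target.** Put $\phi_1(x)=x+\tau x^\beta$ and $\phi_2(x)=\tau(x^\beta-x)/(1+\tau)$. Then

$$G(\Sigma)=\tfrac\tau{1+\tau}I+U\phi_2(\Sigma)U^T\{U\phi_1(\Sigma)U^T\}^{-1}.$$

The functions $\check\phi_i(z)=\{\phi_i(1/(1-z))-\phi_i(1)\}/z$ are analytic for $|z|<1$, and $\phi_i(\Sigma_F)=\phi_i(1)I+F\check\phi_i(\Gamma)F^T$. It follows that

$$G(\Sigma_F)=\tfrac\tau{1+\tau}I+UF\,\Psi(\Gamma,\Lambda)F^TU^T,\qquad\Psi(\Gamma,\Lambda)=\check\phi_2(\Gamma)\{(1+\tau)I+\Lambda\check\phi_1(\Gamma)\}^{-1}.\tag{9}$$

Since $\check\phi_1(\Gamma)\succeq0$, the map $\Psi$ is smooth near the compact convex set $\{0\preceq\Gamma,\Lambda\preceq I/2\}$. For $z_j=d_j/(1+d_j)$ and $\kappa\in[0,1]$,

$$\Psi(\operatorname{diag}z,\kappa\operatorname{diag}z)=\operatorname{diag}\Big(\frac{\psi_\kappa(d_j)}{1-z_j}\Big),\qquad\psi_\kappa(d)=\frac{\phi_2(1+d)}{d\{(1-\kappa)(1+\tau)+\kappa\phi_1(1+d)\}}.\tag{10}$$

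The function $\psi_\kappa$ is real analytic on $(0,\infty)$. If $\kappa>0$ and $\beta\ne1$, it is nonzero and tends to $0$ at infinity, so it is not a polynomial. If $\kappa=0$, it is not a polynomial when $\beta$ is not an integer.

**Least favourable laws.** Let $1\le q\le\min(p,m)$, $\nu=n-q$ and $\kappa=(p-q)/\nu$. Split $F$ and $W$ into their first $q$ rows, $F_+$ and $W_+$, and their remaining rows, $F_-$ and $W_-$. Write the spectral decomposition

$$J=W_-^TW_-/\nu=\sum_{i=1}^ms_io_io_i^T,\qquad\text{and put}\quad\mathcal G=\Big\{\max_i|s_i-1|\le C_0\sqrt{m/n}\Big\}.$$

Suppose $n\ge2m$. Under $P_F$, the matrix $W_-^TW_-$ is a standard Wishart matrix plus a positive semidefinite matrix of expected trace at most $Km$. By (6) and Markov's inequality, we can fix $C_0=C_0(K)$ so that $P_F(\mathcal G)\ge0.99$ whenever $\|F\|^2\le1/2$.

**Lemma 5.** *Let $n/m$ exceed a sufficiently large constant. Fix $z_1,\dots,z_K\in(0,1/8]$ and $F_+=[f_1,\dots,f_K]$ with $\|F_+\|_F^2\le1/8$. Put*

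$$\Omega(s)=I_q-\sum_{j=1}^K\frac{f_jf_j^T}{1-z_js},\qquad\Xi_{jk}(s)=\mathbf 1_{j=k}\frac{z_j^2s}{1-z_js}+\frac{z_jz_ks\,f_j^T\Omega(s)^{-1}f_k}{(1-z_js)(1-z_ks)},$$

*and $\bar\Gamma=\operatorname{diag}z+\nu^{-1}\sum_{i}\Xi(s_i)$. There is a law $Q$ of $(F_-,W)$, concentrated on $\mathcal G$, with the following properties.*

*(i) If $\|F\|^2\le1/2$, the law of $W$ given $F$ is $P_F(\cdot\mid\mathcal G)$.*

*(ii) Given $W_-$, the vectors $W_+o_i$ are independent $N_q(0,\Omega(s_i)^{-1})$, and $\frac56I\preceq\Omega(s_i)\preceq I$.*

*(iii) The law of $W_-$ is within $0.02$ of the standard Gaussian law in total variation. It depends on $F_+$ only through $F_+^TF_+$.*

*(iv) With probability at least $0.99$, we have $\|F\|^2\le1/2$ and*

$$\|\Gamma-F_+^TF_+-\bar\Gamma\|+\|\Lambda-F_+^TF_+-\kappa\bar\Gamma\|\le C/\sqrt n .$$

*Proof.* For large $n/m$, we have $s_i\in[1/2,2]$ on $\mathcal G$. Thus $z_js_i\le1/4$, the bounds on $\Omega$ hold, and the Gaussian integrals below converge. Let $g_j$ be the columns of $F_-$. Define $Q$ by a density proportional to

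$$\mathbf 1_{\mathcal G}\exp\Big\{-\tfrac12\|W\|_F^2+\tfrac12\|F^TW\|_F^2-\sum_j\frac{\nu\|g_j\|^2}{2z_j}\Big\}.$$

The first two terms are the log-density of $P_F$, up to a function of $F$. This proves (i).

Given $W$, the $g_j$ are independent Gaussian vectors with covariances and means

$$\Theta_j=(\nu z_j^{-1}I-W_-W_-^T)^{-1},\qquad\bar g_j=\Theta_jW_-W_+^Tf_j .$$

We have $I+W_-^T\Theta_jW_-=(I-z_jJ)^{-1}$. Integrating out the $g_j$ therefore leaves a density proportional to

$$\mathbf 1_{\mathcal G}\ e^{-\|W\|_F^2/2}\prod_j\det(I-z_jJ)^{-1/2}\exp\big\{\tfrac12f_j^TW_+(I-z_jJ)^{-1}W_+^Tf_j\big\}.$$

This proves (ii).

Next integrate out $W_+$. The density of $W_-$ relative to the standard Gaussian law is proportional to $\mathbf 1_{\mathcal G}e^H$, where

$$H=\sum_i\chi(s_i),\qquad\chi(s)=-\tfrac12\log\det\Omega(s)-\tfrac12\sum_j\log(1-z_js).$$

By Sylvester's determinant identity, $\chi$ depends on $F_+$ only through $F_+^TF_+$. It is $C$-Lipschitz on $[1/2,2]$, and we extend it by constants outside that interval. Singular values are Lipschitz in the Frobenius norm, so $H$ is a $C\sqrt{m/n}$-Lipschitz function of $W_-$.

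Under the standard Gaussian law, concentration and Jensen's inequality give $\mathbb E(e^{H-\mathbb EH}-1)^2\le e^{Cm/n}-1$. Hence $\mathbb E|\mathbf 1_{\mathcal G}e^{H-\mathbb EH}-1|\le0.02$ for large $n/m$. Normalizing the density at most doubles this $L^1$ distance, which proves (iii).

For (iv), direct calculation gives

$$\operatorname{tr}\Theta_j=z_j+\frac1\nu\sum_i\frac{z_j^2s_i}{1-z_js_i},\qquad\bar g_j^T\bar g_k=\frac1\nu\sum_i\frac{z_jz_ks_i\,(f_j^TW_+o_i)(f_k^TW_+o_i)}{(1-z_js_i)(1-z_ks_i)}.$$

By (ii), $\mathbb E_Q(F_-^TF_-\mid W_-)=\bar\Gamma$ and $\operatorname{Var}(\bar g_j^T\bar g_k\mid W_-)\le Cm/\nu^2$. Since $\|\Theta_j\|\le C/\nu$, we also have

$$\operatorname{Var}(g_j^Tg_k\mid W)\le C(1+\|\bar g_j\|^2+\|\bar g_k\|^2)/\nu .$$

Together these give $\mathbb E_Q\|F_-^TF_--\bar\Gamma\|^2\le C/n$.

The law of $F_-$ is invariant under rotations of $\mathbb R^\nu$. Moreover, $\Lambda=F_+^TF_++F_-^T\Pi_-F_-$, where $\Pi_-$ is a projection of rank $\kappa\nu$. For a uniform unit vector $x$, the variable $x^T\Pi_-x$ has mean $\kappa$ and variance at most $1/\nu$. Polarization gives

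$$\mathbb E_Q\|F_-^T\Pi_-F_--\kappa F_-^TF_-\|^2\le C\nu^{-1}\mathbb E_Q\|F_-\|^4\le C/n .$$

Markov's inequality yields the display in (iv). On that event $\|F\|^2\le\frac14+Cm/n+C/\sqrt n\le\frac12$. ∎

## A.5 Proof of Theorem 2

Put $q_*=\lfloor\min(t,m)\rfloor$ and

$$\varepsilon'=\min\{1,\gamma^{K-1/2}m^{-1/2}\},\qquad\varepsilon''=\min\{\gamma^{(K-1)/2}(q_*/m)^{1/2},\,(q_*/m)^{1/4}\}.$$

Then $\varepsilon_t\le C\max(\varepsilon',\varepsilon'')$, and $\varepsilon''\le C\varepsilon'$ if $q_*<20$. It suffices to prove the bound $c\varepsilon'$, and separately the bound $c\varepsilon''$ when $q_*\ge20$.

For $\varepsilon'$ we use the single form $e_1^TGe_1$. By (1), it is the quadratic form of $G^A$ at the unit vector $Oe_1$.

For $\varepsilon''$ we use the forms $e_1^TGv$ with $v\in\mathcal V$. Here $\mathcal V$ is a set of unit vectors in $\operatorname{span}(e_2,\dots,e_{q_*})$ with pairwise inner products at most $1/2$ and $e^{(q_*-1)/8}\le|\mathcal V|\le2^{q_*-1}$. It exists by the Varshamov–Gilbert bound. Up to known factors bounded above and below, these are forms of $G^A$ on the set $\{Oe_1\}\cup\{Rv/\|Rv\|:v\in\mathcal V\}$. That set has at most $1+2^{q_*-1}\le e^{t-1}\le N$ elements.

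We use Fano's inequality (Tsybakov, 2009, Chapter 2) as follows. If laws indexed by $\mathcal V$ have pairwise Kullback–Leibler divergences at most $q_*/100$, every test has average error at least $1/2$. Suppose also that under hypothesis $v$,

$$e_1^TGv'=\vartheta\langle v,v'\rangle\quad\text{for all }v'\in\mathcal V,\qquad|\vartheta-\vartheta_0|\le|\vartheta_0|/10,\tag{11}$$

where $\vartheta_0\ne0$ is known. Then an estimator with uniform error below $|\vartheta_0|/6$ identifies $v$ as the maximizer of $\hat T(e_1,v')/\vartheta_0$.

**Step 1: bounded $n/m$.** Here $\varepsilon'\asymp m^{-1/2}$ and $\varepsilon''\asymp(q_*/m)^{1/2}$. Put $h(x)=\tau x^\beta/\phi_1(x)$. Its derivative does not vanish, since $\beta\neq1$. For a unit vector $y\in\mathbb R^p$ and $\Sigma=I+d\,U^Tyy^TU$,

$$G=h(1)I+\{h(1+d)-h(1)\}yy^T .$$

For $\varepsilon'$, take $y=e_1$ and $d\in\{1,1-c_1m^{-1/2}\}$. The divergence is at most $Cc_1^2$, so Le Cam's two-point argument applies for small $c_1$.

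For $\varepsilon''$, take $d=1$ and $y=\sqrt{1-\delta^2}\,e_1+\delta v$, with $\delta=c_2(q_*/m)^{1/2}$. The divergences are at most $Cm\delta^2\le q_*/100$ for small $c_2$, and (11) holds with $|\vartheta_0|\asymp\delta$. This settles case (c) and any range $n\le Cm$.

**Step 2: localizing $p/n$.** Let $\mathcal K=[0,1]$ in case (a), and $\mathcal K=[1/L,1]$ in case (b). Fix $\kappa_*\in\mathcal K$. We prove both bounds, with constants depending on $\kappa_*$, when $m/n$ and $|p/n-\kappa_*|$ are small enough. A finite subcover of $\mathcal K$, together with Step 1, then gives the theorem.

Note that $|\kappa-p/n|\le m/n$ in Lemma 5. Since $\psi=\psi_{\kappa_*}$ is analytic and not a polynomial, there is an interval $\mathcal I\subset(0,1/8)$ on which $\psi^{(K-1)}$ and $\psi^{(2K-1)}$ are bounded away from zero. Fix distinct $d_1,\dots,d_K$ in its interior, and put $z_j=d_j/(1+d_j)$. We will use

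$$\frac{1-z_j}{1-z_js}=\varrho_s(d_j),\qquad\varrho_s(d):=\frac1{1-(s-1)d},\qquad|\varrho_s^{(k)}(d)|\le C_k|s-1|^k,\tag{12}$$

valid for $s\in[1/2,2]$ and $d\in\mathcal I$.

**Step 3: the term $\varepsilon'$.** Consider the map $(\omega,d)\mapsto(\sum_j\omega_jd_j^k)_{k=0}^{2K-1}$. At $\omega_j=1$ and the chosen $d_j$, its Jacobian is a nonsingular confluent Vandermonde matrix. So there is a smooth curve $(\omega(u),d(u))$, $0\le u\le u_0$, starting there, with $\omega_j(u)>0$ and distinct $d_j(u)\in\mathcal I$. Along it the moments of orders $0,\dots,2K-2$ are constant, and the moment of order $2K-1$ has derivative one.

For smooth $\phi$, replace $\phi$ by its Hermite interpolant at the doubled nodes $d_j(u)$. This does not change the derivative of $\sum_j\omega_j\phi(d_j)$ at $u$, and only the leading coefficient contributes. Thus

$$\frac{d}{du}\sum_j\omega_j\phi(d_j)=\frac{\phi^{(2K-1)}(\xi)}{(2K-1)!}\quad\text{for some }\xi\in\mathcal I.\tag{13}$$

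Let $Q_u$ be the law of Lemma 5 with $q=1$, $z_j=z_j(u)$ and $f_j=\lambda\{\omega_j(u)(1-z_j(u))\}^{1/2}$, where $\lambda>0$ is a small constant. Then $\Omega_u(s)=1-\lambda^2\sum_j\omega_j\varrho_s(d_j)$. By (12) and (13),

$$|\Omega_u(s)-\Omega_0(s)|\le Cu|s-1|^{2K-1}.$$

By (ii), the divergence between the conditional laws of $W_+$ given $W_-\in\mathcal G$ is at most $Cmu^2(m/n)^{2K-1}$. For $u=c_1\varepsilon'$ this is at most $Cc_1^2$. By (iii) and Pinsker's inequality, the laws of $W$ under $Q_0$ and $Q_u$ are within $0.1$ in total variation when $c_1$ is small.

We now separate the targets. Put $f=F_+^T\in\mathbb R^K$, and define on $\mathcal G$

$$T_u(W_-)=\tfrac\tau{1+\tau}+f^T\Psi(ff^T+\bar\Gamma,\ ff^T+\kappa\bar\Gamma)f,$$

where $f$ and $\bar\Gamma$ depend on $u$. The matrix $\bar\Gamma-\operatorname{diag}z$ and its derivative in $u$ are $O(m/n)$, uniformly on $\mathcal G$. By smoothness of $\Psi$ and (10),

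$$\partial_uT_u=\lambda^2\Big\{\frac d{du}\sum_j\omega_j\psi(d_j)+O\big(\lambda^2+m/n+|\kappa-\kappa_*|\big)\Big\}.$$

By (13), the first term has constant sign and is bounded away from zero. Fix $\lambda$ small, and take $m/n$ and $|\kappa-\kappa_*|$ small. Then $|T_u-T_0|\ge c_3u$ everywhere on $\mathcal G$.

For any estimator $\hat T$, the events $\{|\hat T-T_0|<c_3u/2\}$ and $\{|\hat T-T_u|<c_3u/2\}$ are disjoint and depend only on $W$. Hence, for some $u'\in\{0,u\}$,

$$Q_{u'}(|\hat T-T_{u'}|\ge c_3u/2)\ge0.45 .$$

By (9) and (iv), with $Q_{u'}$-probability at least $0.99$ we have $\|F\|^2\le1/2$ and $|e_1^TG(\Sigma_F)e_1-T_{u'}|\le C/\sqrt n$. Since $u\sqrt n\ge c_1\sqrt{n/m}$, this error is at most $c_3u/4$ for large $n/m$. By (i), some $F$ with $\|F\|^2\le1/2$ therefore satisfies

$$P_F\big(|\hat T-e_1^TG(\Sigma_F)e_1|\ge c_3u/4\big)\ge0.99\times0.44>1/4 .$$

**Step 4: the term $\varepsilon''$.** Now keep the $d_j$ fixed, and let $\omega_j=\prod_{i\ne j}(d_j-d_i)^{-1}$. These are the weights of a divided difference, so $\sum_j\omega_j\phi(d_j)=\phi^{(K-1)}(\xi)/(K-1)!$ for some $\xi\in\mathcal I$. For $v\in\mathcal V$, let $Q_v$ be the law of Lemma 5 with $q=q_*$ and

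$$f_j=\sqrt{1-z_j}\,(\lambda e_1+\delta\omega_jv),\qquad\delta=c_2\varepsilon''\le c_2,$$

where $\lambda$ and $c_2$ are small constants.

The matrix $F_+^TF_+$ does not depend on $v$, so by (iii) neither does the law of $W_-$. Expanding $f_jf_j^T$ and using (12) gives

$$\|\Omega_v(s)-\Omega_{v'}(s)\|_F\le C(\delta|s-1|^{K-1}+\delta^2).$$

By (ii), the divergence between any two of the laws of $W$ is at most

$$Cm\{\delta^2(m/n)^{K-1}+\delta^4\}\le Cc_2^2q_*\le q_*/100 .$$

On the event in (iv), formulas (9) and (10) give $e_1^TGv'=\vartheta\langle v,v'\rangle$ for all $v'\in\mathcal V$, with

$$\vartheta=\lambda\delta\Big\{\sum_j\omega_j\psi(d_j)+O\big(\lambda^2+\delta^2+m/n+n^{-1/2}+|\kappa-\kappa_*|\big)\Big\}.$$

The sum is a nonzero constant. So (11) holds with $\vartheta_0=\lambda\delta\sum_j\omega_j\psi(d_j)$ once the remainder is small. By Fano's inequality and (iv), for some $v$ it has $Q_v$-probability at least $0.49$ that $\|F\|^2\le1/2$ and the uniform error is at least $|\vartheta_0|/6$. By (i), for some admissible $F$ this error has $P_F$-probability at least $0.99\times0.49>1/4$. Since $|\vartheta_0|\ge c\varepsilon''$, the proof is complete. ∎

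## A.6 Proof of Theorem 3

Given $(AX,W)$, predicting $q_i^{\sf Bayes}+u$ in place of $q_i^{\sf Bayes}$ increases the expected loss by an amount $\mathcal E_i(u)$. For the three losses, this equals respectively

$$u^2,\qquad(b_i+h_i)\int_0^u\Big\{\Phi\Big(\frac{\mathcal F_i+x}{\sigma_i}\Big)-\Phi\Big(\frac{\mathcal F_i}{\sigma_i}\Big)\Big\}dx,\qquad b_i(e^{a_iu}-a_iu-1).$$

Since $c\le\sigma_i\le C$, in each case

$$c\min(u^2,1)\le\mathcal E_i(u)\le Cu^2e^{C|u|}.\tag{14}$$

*Upper bound.* Given $W$, the difference $u_i=\hat q^{\sf mom}_i-q_i^{\sf Bayes}$ is Gaussian with bounded mean and variance. By (14) and the Cauchy–Schwarz inequality, $\mathbb E\{\mathcal E_i(u_i)\mid W\}\le C\,\mathbb E(u_i^2\mid W)$. The formulas of Section 2.3 and (1) then give

$$p\operatorname{Reg}(\hat q^{\sf mom},\Sigma)\le C\sum_G\mathbb E\|G^U(\hat\Sigma)-G^U(\Sigma)\|_F^2,$$

where the sum is over the three matrices. By Lemma 2, each difference is $O(\eta)I_p$ plus a matrix of rank at most $2K$. Its squared Frobenius norm is therefore at most $Cp\eta^2$ plus $C$ times its squared operator norm. By Lemma 3 and Theorem 1, the sum is at most $C\{p/(nm)+\varepsilon_p^2\}\le C\varepsilon_p^2$.

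*Lower bound.* Restrict to $\Sigma\in I+\mathcal D_K$, and regard predictors as functions of $\xi=U(X-\eta_0)$. This vector is centred Gaussian. Its covariance $U\phi_1(\Sigma)U^T$ is $(1+\tau)I$ plus a bounded positive semidefinite matrix of rank at most $K$. Its density is therefore at least $c$ times that of $\pi_0=N_p(0,(1+\tau)I)$. Define the pseudometric

$$\operatorname{dist}(q,q')^2=\int\sum_i\min\{(q_i-q_i')^2,1\}\,d\pi_0 .$$

Since $W$ is independent of $\xi$, (14) gives

$$p\operatorname{Reg}(\hat q,\Sigma)\ge c\,\mathbb E\operatorname{dist}\big(\hat q(\cdot,W),q^{\sf Bayes}(\Sigma)\big)^2 .$$

A normal variable $Z$ with variance $\sigma^2\le C$ and any mean satisfies $\mathbb P(|Z|\ge\sigma/2)\ge1/2$. Hence $\mathbb E\min(Z^2,1)\ge c\sigma^2$. Applying this in each coordinate, with $G=G^A_{1,-1,\beta}$, gives

$$\operatorname{dist}\big(q^{\sf Bayes}(\Sigma),q^{\sf Bayes}(\Sigma')\big)^2\ge c\|G(\Sigma)-G(\Sigma')\|_F^2 .$$

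Let $\Sigma^*(W)$ minimize $\operatorname{dist}(\hat q(\cdot,W),q^{\sf Bayes}(\Sigma'))$ over the compact set $I+\mathcal D_K$. By the triangle inequality,

$$\mathbb E\|G(\Sigma^*)-G(\Sigma)\|_F^2\le Cp\operatorname{Reg}(\hat q,\Sigma).$$

By Theorem 2 with $N=\infty$, the supremum of the left side over $\Sigma$ is at least $c\,\varepsilon_p^2$. ∎

# References

Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences 74*, 97–114.

Banerjee, T., G. Mukherjee, and D. Paul (2018). Improved shrinkage prediction under a spiked covariance structure. Manuscript of September 3, 2018, whose numbering we use. Published version: *Journal of Machine Learning Research 22*(180), 1–40, 2021.

Bochi, J. (2003). Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications 368*, 71–81. arXiv:math/0206128.

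Donoho, D. L., M. Gavish, and I. M. Johnstone (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Annals of Statistics 46*, 1742–1778.

Doss, N., Y. Wu, P. Yang, and H. H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics 51*, 62–95.

Guionnet, A. and M. Maïda (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *Journal of Functional Analysis 222*, 435–490.

Hong, S., W. Li, and G. Pan (2026). High-dimensional precision matrix quadratic forms: Estimation framework for $p>n$. arXiv:2601.03815.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society 23*. arXiv:1710.09072.

Kong, W. and G. Valiant (2017). Spectrum estimation from samples. *Annals of Statistics 45*, 2218–2247.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*. arXiv:1805.01626.

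Leeb, W. (2021). Matrix denoising for weighted loss functions and heterogeneous signals. *SIAM Journal on Mathematics of Data Science 3*. arXiv:1902.09474.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica 17*, 1617–1642.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics 48*, 1981–2007.
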